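\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\Large\bf A short proof of the $\ell_2$ gain versus transmission rate limit for event-triggered policies with bounded intervals and no memory across transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discrete-time linear plant, disturbed in every state coordinate and with a positive definite control weight, whose state is sent to a remote controller at times chosen by a scheduler. The intervals between transmissions are bounded, and neither agent uses data older than the last transmission. Antunes and Hespanha showed, under further hypotheses that include a regularity condition on the scheduler, that if the $\ell_2$ gain is below the optimum for period $h+1$, then some square-summable disturbance produces an average transmission rate of at least $1/h$. We give a short, self-contained proof that needs none of the further hypotheses. By the parallelogram law, one of two opposite small disturbances always forces a transmission within $h$ steps. Occasional resets of the state to zero then join such disturbances into one of finite energy.
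\end{abstract}

\section{Introduction}
In event-triggered control (ETC), transmission times are chosen from measured data, with the aim of obtaining a better trade-off between performance and communication than periodic sampling allows. For an average quadratic ($h_2$) cost this aim can be met~\cite{astrom,consistent}.

The picture is different in the $h_\infty$ setting, where performance is the worst-case $\ell_2$ gain. The designs in~\cite{balaghi} (discrete time) and~\cite{mi} (continuous time) match the attenuation bound of periodic control and never transmit at a higher rate, but certain disturbances cancel the savings. Antunes and Hespanha~\cite[Th.~1]{AH} showed that this limitation is not specific to those designs. Let $\gamma_h$ be the optimal gain for period $h$, and let $\gamma_h<\gamma<\gamma_{h+1}$. Under their assumptions, some square-summable disturbance either violates the attenuation bound $\gamma$ or yields an average rate of at least $1/h$.

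Their proof, the only one we are aware of, builds a disturbance generator with three modes. The generator follows the worst-case feedback of a dynamic game, perturbs it when the scheduler would stay silent for too long, and switches to a terminal policy once enough cost has accumulated. The analysis needs an explicit expansion of the perturbed cost, a count of the long intervals, and a stability argument to place the disturbance in $\ell_2$. It also needs a uniform regularity condition on the scheduler~\cite[Assumption~5]{AH}, whose removal is left open in~\cite[Sec.~V]{AH}.

Here we prove the theorem by forcing transmissions directly, with arbitrarily small disturbances. If two opposite disturbances both leave the scheduler silent, they receive the same control inputs. Averaging their costs then contradicts the attenuation bound in one line. No worst-case trajectory has to be followed, so the cost expansion, the count and the stability argument are all unnecessary, and so are the regularity condition, controllability and observability. We keep the plant model of~\cite{AH}, its positive definite control weight, its bound on the intervals, and its restriction to policies that forget the past at each transmission.

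Several ingredients come from earlier work. The Riccati iteration is classical~\cite[Ch.~3]{basar}. Lemma~\ref{lem:direction} is one half of the concavity test for $\gamma_h$ in~\cite{balaghi}; see also~\cite[Lemma~1]{AHper}. Exploiting a long silence along a direction in which concavity fails is the idea behind~\cite[Th.~3]{AHper} and, with a choice of sign, behind~\cite{AH}. That arbitrarily small disturbances can destroy the separation between events was observed for particular continuous-time triggers in~\cite{borgers}. What we add is the use of the two signs to force transmissions at vanishing cost, and the reset argument that produces a single $\ell_2$ disturbance. The proof does not rely on any of the cited results.

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:main} states the theorem and derives it from four short lemmas. Two examples follow in Section~\ref{sec:examples} and closing comments in Section~\ref{sec:conclusion}. The lemmas are proved in Section~\ref{sec:proofs}.

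\section{Problem formulation}\label{sec:problem}
As in~\cite{AH}, the plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
\end{equation}
with $x_t,w_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$. Its output $z_t$ satisfies
\begin{equation}\label{eq:out}
|z_t|^2=|x_t|_Q^2+|u_t|_R^2,\qquad Q\geq 0,
\end{equation}
where $|\cdot|$ is the Euclidean norm and $|x|_P^2:=x^\top Px$. We write $\|w\|^2:=\sum_t|w_t|^2$ for both finite and infinite sequences. A number $\gamma\geq0$ is an attenuation bound if
\begin{equation}\label{eq:bound}
\|z\|^2\leq\gamma^2\|w\|^2\quad\text{for all }w\in\ell_2.
\end{equation}

The scheduler sets $\sigma_t=1$ when it sends $x_t$ to the controller, and $\sigma_t=0$ when it is silent. The transmission times are $1=s_0<s_1<\cdots$, and the initial input $u_0$ is a fixed vector.

\begin{assumption}\label{as:R}
$R>0$. \hfill$\square$
\end{assumption}
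\begin{assumption}\label{as:gap}
There is $\bar h\in\mathbb{N}$ such that $s_{\ell+1}-s_\ell\leq\bar h$ for all $\ell$ and all disturbances. \hfill$\square$
\end{assumption}
\begin{assumption}\label{as:info}
The controller and the scheduler have the form
\begin{align*}
u_t&=\mu_{u,t}(x_{s_\ell},t-s_\ell), & s_\ell&\leq t<s_{\ell+1},\\
\sigma_t&=\mu_{\sigma,t}(x_{s_\ell},\dots,x_t), & s_\ell&<t\leq s_{\ell+1},
\end{align*}
for arbitrary maps $\mu_{u,t}$, $\mu_{\sigma,t}$. \hfill$\square$
\end{assumption}

Each of these is contained in the assumption of~\cite{AH} with the same number. The maps may be nonlinear, discontinuous and time-varying. We treat disturbances as fixed sequences, which are special cases of the time-varying disturbance policies in~\cite{AH}.

The loop is causal: a finite disturbance $(w_0,\dots,w_{t-1})$, said to have \emph{length} $t$, determines $x_k,\sigma_k,u_k,z_k$ for all $k\leq t$. We apply~\eqref{eq:bound} to finite disturbances by padding them with zeros.

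\subsection{Periodic control}
The scheduler with period $h$ transmits at times $0,h,2h,\dots$. We denote by $\gamma_h$ the infimum of the attenuation bounds that controllers can achieve with this scheduler.

Besides this definition we need only the usual Riccati map. For $\gamma>0$ and $0\leq P<\gamma^2I$, define the symmetric matrix $F(P)$ by
\begin{equation}\label{eq:F}
\begin{aligned}
|x|_{F(P)}^2=\min_u\max_w\big\{&|x|_Q^2+|u|_R^2-\gamma^2|w|^2\\
&+|Ax+Bu+w|_P^2\big\}.
\end{aligned}
\end{equation}
This shows that $F$ is order preserving and that $F(P)\geq0$. Completing squares gives, with $S=P+P(\gamma^2I-P)^{-1}P$,
\[
F(P)=Q+A^\top SA-A^\top SB(R+B^\top SB)^{-1}B^\top SA,
\]
so $F$ is also continuous.

\subsection{Problem statement}
For a controller and scheduler pair $\pi$, let $\gamma_\pi$ be the infimum of its attenuation bounds. When finite, $\gamma_\pi$ is itself such a bound. The average transmission rate is
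\[
r_\pi(w):=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sigma_t .
\]
We ask whether a pair can have $\gamma_\pi<\gamma_{h+1}$ together with $r_\pi(w)<1/h$ for all $w\in\ell_2$. In the setting of~\cite{AH} one has $\gamma_h\leq\gamma_{h+1}$~\cite[Lemma~1]{AHper}, so a negative answer also rules out improving on period $h$ in both gain and rate.

\section{Main result}\label{sec:main}

\begin{theorem}\label{th:main}
Let the plant~\eqref{eq:sys},~\eqref{eq:out} and the pair $\pi$ satisfy Assumptions~\ref{as:R}--\ref{as:info}. Let $h\in\mathbb{N}$ and $0\leq\gamma<\gamma_{h+1}$. Then some $w\in\ell_2$ satisfies at least one of
\begin{itemize}
\item[(i)] $\|z\|^2>\gamma^2\|w\|^2$,
\item[(ii)] $r_\pi(w)\geq 1/h$. \hfill$\square$
\end{itemize}
\end{theorem}

This contains~\cite[Th.~1]{AH}, which has the same conclusion but also assumes controllability, observability, $\gamma_h<\gamma$ and the regularity condition.

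\begin{proof}
Suppose that (i) holds for no $w\in\ell_2$, so that $\gamma_\pi\leq\gamma$. Since (ii) does not involve $\gamma$, we may increase $\gamma$ slightly and assume
\begin{equation}\label{eq:order}
\gamma_\pi<\gamma<\gamma_{h+1}.
\end{equation}
Let $w\neq0$ have length $s$ and cause a transmission at time $s$. Lemmas~\ref{lem:probe} and~\ref{lem:reset} below give two ways of extending $w$ up to the next transmission:
\begin{itemize}
\item a \emph{probe}, for which that transmission comes within $h$ steps;
\item a \emph{reset}, for which it comes within $\bar h$ steps and the transmitted state is zero.
\end{itemize}
Either one multiplies $\|w\|$ by at most a constant, which may depend on $s$ but not on $w$.

\emph{Step 1: choosing a schedule.} Given times $1=T_0<\dots<T_\ell$, let $W_\ell$ be the set of disturbances of length $T_\ell$, with $w_0\neq0$, for which
\begin{itemize}
\item $s_k=T_k$ for all $k\leq\ell$, and
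\item $x_{T_k}=0$ for all $k\leq \ell$ in $\{1,4,9,\dots\}$.
\end{itemize}
We choose the times one by one so that each $W_\ell$ contains a sequence of disturbances tending to zero. This holds for $W_0$, since $s_0=1$ always. Given such a sequence in $W_{\ell-1}$, extend each of its members by a reset if $\ell$ is a square, and by a probe otherwise. The extended sequence still tends to zero. Along it $s_\ell$ takes finitely many values, so some value occurs infinitely often. Call this value $T_\ell$. The corresponding subsequence lies in $W_\ell$, which completes the induction. At most $\sqrt\ell$ of the first $\ell$ extensions are resets, so
\begin{equation}\label{eq:times}
T_\ell\leq 1+\ell h+\sqrt{\ell}\,\bar h .
\end{equation}

\emph{Step 2: realizing it with one disturbance.} For each $j\geq1$ pick $w^j\in W_{j^2}$ with $\|w^j\|\leq2^{-j}$. Let $w$ agree with $w^1$ on $[0,T_1)$ and with $w^{j+1}$ on $[T_{j^2},T_{(j+1)^2})$ for $j\geq1$. Then $\|w\|^2\leq\sum_j4^{-j}$, so $w\in\ell_2$.

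Suppose that under $w$ the zero state is transmitted at time $T_{j^2}$, as is the case for $j=1$. The same happens under $w^{j+1}$. By Assumption~\ref{as:info}, what follows a transmission depends only on its time, the transmitted state and the disturbance from then on. Hence $w$ and $w^{j+1}$ give the same states and transmissions on $[T_{j^2},T_{(j+1)^2}]$. In particular, the zero state is transmitted again at $T_{(j+1)^2}$. By induction, the transmission times of $w$ are exactly the $T_\ell$, and~\eqref{eq:times} gives
\[
r_\pi(w)\geq\limsup_{\ell\to\infty}\frac{\ell}{T_\ell}\geq\frac1h.\qedhere
\]
\end{proof}

\begin{remark}
In~\cite{AH} disturbances are normalized to have $w_0\neq0$. The theorem and all the proofs remain valid as written if this restriction is imposed on the closed loop throughout.
\end{remark}

\section{Numerical examples}\label{sec:examples}
Two examples, which are not needed for the proof, clarify the role of the assumptions. Both use the scalar plant $A=B=Q=R=1$, for which $\gamma_1=\sqrt2$ and $\gamma_2\approx2.02$~\cite[Sec.~IV-A]{AH}. We take $h=1$, $\bar h=2$ and $u_t=-\sigma_tx_t$.

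\subsection{A scheduler without regularity}
Let the scheduler be silent at $t\geq2$ exactly when $\sigma_{t-1}=1$ and $x_t=0$. Then $u_t=-x_t$ and $x_{t+1}=w_t$ for all $t$, so $\gamma_\pi=\sqrt2<\gamma_2$.

The regularity condition of~\cite{AH} requires that an interval longer than $h$ under the worst-case feedback remain longer than $h$ under small perturbations. It fails here for every $\gamma$. After a zero state is transmitted, that feedback gives $w_t=0$ and an interval of length $2$, whereas any $w_t\neq0$ gives length $1$. Theorem~\ref{th:main} still applies, and indeed $w_t=2^{-t}$ yields rate $1$.

\subsection{A scheduler with memory}
Step~2 relies on the policies forgetting the past, and this hypothesis cannot simply be dropped. Put $e_t=(1-\sigma_t)x_t$. In the spirit of dynamic triggering~\cite{girard}, a scheduler that remembers all past states can keep the budget
\[
b_t=\sum_{k<t}\big(w_k^2/9-e_k^2\big).
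\]
Let it be silent at $t\geq2$ exactly when $\sigma_{t-1}=1$ and $x_t^2\leq b_t/2$. Then $b_{t+1}\geq b_t/2$ at silent times and $b_{t+1}\geq b_t$ at the others. Thus $b_t\geq0$ and $\|e\|\leq\|w\|/3$. Since $x_{t+1}=e_t+w_t$ and $|u_t|\leq|x_t|$, we get $\gamma_\pi\leq4\sqrt2/3<1.9<\gamma_2$.

If $t\geq1$ and $\sigma_t=\sigma_{t+1}=1$, then $w_t^2=x_{t+1}^2>b_{t+1}/2\geq b_t/2$, so $b_{t+1}\geq\frac{19}{18}b_t$. For nonzero $w\in\ell_2$, let $w_{a-1}$ be its first nonzero entry, so that $b_a>0$. If $N$ of the times $a,\dots,a+T$ are silent, then
\[
\tfrac19\|w\|^2\geq b_{a+T}\geq 2^{-N}\big(\tfrac{19}{18}\big)^{T-2N}b_a\geq\big(\tfrac{19}{18}\big)^{T-15N}b_a,
\]
because $(19/18)^{13}>2$. Hence $T-15N$ is bounded above, and $r_\pi(w)\leq14/15$. For $w=0$ the rate is $1/2$. With $\gamma=1.9$, therefore, neither (i) nor (ii) ever holds for this pair, which violates only Assumption~\ref{as:info}.

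\section{Concluding remarks}\label{sec:conclusion}
The limitation found in~\cite{AH} follows from two facts: a gain below $\gamma_{h+1}$ lets small disturbances force a transmission within $h$ steps, and transmitting the zero state erases the past. Under Assumptions~\ref{as:R}--\ref{as:info} no regularity of the scheduler is needed, which answers the question raised in~\cite[Sec.~V]{AH}. Our disturbance is assembled offline by passing to subsequences, so the argument does not provide an online generator like the one in~\cite{AH}. The second example shows that the theorem can fail for schedulers with longer memory, and we have not determined the trade-off for that class.

\section{Proofs}\label{sec:proofs}
Throughout this section Assumptions~\ref{as:R}--\ref{as:info} and~\eqref{eq:order} are in force. The first two lemmas are standard consequences of the two inequalities in~\eqref{eq:order}, proved here for completeness. The last two supply the probe and the reset.

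For a matrix $P\geq0$ and sequences $u,w$ of length $t$, let
\[
J_t(\xi,u,w):=\sum_{k<t}\big(|z_k|^2-\gamma^2|w_k|^2\big)+|x_t|_P^2,
\]
where the plant is run in open loop from $x_0=\xi$. This is a quadratic form in $(\xi,u,w)$.

\begin{lemma}\label{lem:storage}
There is a matrix $P$, with $0\leq P<\gamma^2I$ and $F(P)=P$, such that $J_t(0,u,w)\leq0$ for all $t\geq1$ along every closed-loop trajectory. \hfill$\square$
\end{lemma}
\begin{proof}
Call $P\geq0$ \emph{valid} if
\begin{equation}\label{eq:valid}
\sum_{k<t}\big(|z_k|^2-\gamma_\pi^2|w_k|^2\big)+|x_t|_P^2\leq0
\end{equation}
for all $t\geq1$ along every closed-loop trajectory. The zero matrix is valid because $\gamma_\pi$ is an attenuation bound. Taking $t=1$ and letting $|w_0|\to\infty$ in each direction shows that a valid $P$ satisfies $P\leq\gamma_\pi^2I<\gamma^2I$.

If $P$ is valid, then so is $F(P)$. Indeed, $x_t$ and $u_t$ do not depend on $w_t$, so by~\eqref{eq:F} we can choose $w_t$ such that
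\[
|x_t|_{F(P)}^2\leq|z_t|^2-\gamma^2|w_t|^2+|x_{t+1}|_P^2 .
\]
As $\gamma_\pi<\gamma$, inequality~\eqref{eq:valid} for $P$ at time $t+1$ now gives~\eqref{eq:valid} for $F(P)$ at time $t$.

The iterates $0\leq F(0)\leq F(F(0))\leq\cdots$ are therefore valid and bounded by $\gamma_\pi^2I$. Their limit $P$ is valid, and $F(P)=P$ by continuity. Finally, $J_t(0,u,w)$ is at most the left side of~\eqref{eq:valid}.
\end{proof}

We fix this $P$ from now on.

\begin{lemma}\label{lem:direction}
There is $d=(d_0,\dots,d_h)$ such that $J_{h+1}(0,0,d)>\gamma^2$. \hfill$\square$
\end{lemma}
\begin{proof}
Write $J=J_{h+1}$ and suppose that there is no such $d$. By scaling, $J(0,0,\cdot)\leq0$, so $J(\xi,u,\cdot)$ is concave for all $\xi,u$.

Fix $\xi$. Since $R>0$, the function $J(\xi,\cdot,w)$ has a unique minimizer $u(w)$, which is affine in $w$. Thus $g(w):=J(\xi,u(w),w)$ is a polynomial of degree at most two. Using the minimizing input of~\eqref{eq:F} at each step gives
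\[
|z_k|^2-\gamma^2|w_k|^2+|x_{k+1}|_P^2\leq|x_k|_P^2,
\]
and summing shows that $g(w)\leq|\xi|_P^2$. Being bounded above, $g$ attains its maximum at some $w^*$. Put $u^*(\xi):=u(w^*)$. Both partial gradients of $J(\xi,\cdot,\cdot)$ vanish at $(u^*(\xi),w^*)$, so concavity yields
\begin{equation}\label{eq:period}
J(\xi,u^*(\xi),w)\leq g(w^*)\leq|\xi|_P^2\quad\text{for all }w.
\end{equation}
Now transmit with period $h+1$, and apply the $h+1$ inputs $u^*(x_s)$ from each transmission time $s$. Summing~\eqref{eq:period} over the periods, starting from $x_0=0$, gives~\eqref{eq:bound}. Hence $\gamma_{h+1}\leq\gamma$, contrary to~\eqref{eq:order}.
\end{proof}

\begin{lemma}[Probe]\label{lem:probe}
Let $w\neq0$ have length $s$ and cause a transmission at time $s$. Then at least one of the concatenations $w^\pm:=(w,\pm\|w\|d)$ causes a transmission in $\{s+1,\dots,s+h\}$. \hfill$\square$
\end{lemma}
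\begin{proof}
Otherwise the controller receives the same data under $w^+$ and $w^-$ up to time $s+h$, and so applies the same inputs $u=(u_0,\dots,u_{s+h})$. With $t=s+h+1$, Lemma~\ref{lem:storage} and the parallelogram law give
\begin{align*}
0&\geq\tfrac12J_t(0,u,w^+)+\tfrac12J_t(0,u,w^-)\\
&=J_t\big(0,u,(w,0)\big)+\|w\|^2J_{h+1}(0,0,d).
\end{align*}
The first term on the last line is at least $-\gamma^2\|w\|^2$ by the definition of $J_t$. The second exceeds $\gamma^2\|w\|^2$ by Lemma~\ref{lem:direction}. This is a contradiction.
\end{proof}

The probe is the successful concatenation, cut off at the next transmission. Its norm is at most $(1+\|d\|)\|w\|$.

\begin{lemma}[Reset]\label{lem:reset}
For each $s\geq1$ there is a constant $c_s$ with the following property. Every $w$ of length $s$ that causes a transmission at time $s$ can be extended up to the next transmission so that the transmitted state is zero and the norm is at most $c_s\|w\|$. \hfill$\square$
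\end{lemma}
\begin{proof}
For any disturbance $v$ of length $t$, the bound~\eqref{eq:bound} gives $\sum_{k\leq t}|u_k|_R^2\leq\gamma^2\|v\|^2$. Also, $R>0$ and $Ax_t+Bu_t$ is a fixed linear function of $(u_0,\dots,u_t,v)$. So appending the entry $-Ax_t-Bu_t$ to $v$, which makes $x_{t+1}=0$, multiplies $\|v\|$ by at most a constant that depends on $t$ but not on $v$. Starting from $w$, do this for $t=s,s+1,\dots$ until the next transmission. By Assumption~\ref{as:gap} this takes at most $\bar h$ steps.
\end{proof}

\end{document}
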